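\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Faster Finite-Time Error Bounds for Greedy-GQ\\ and an Optimal Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy-GQ learns a control policy from off-policy data by descending a non-convex projected Bellman error $J$. Existing bounds on $\E\|\nabla J\|^2$ after $T$ Markovian samples are $\cO(\log T/\sqrt T)$ for the vanilla algorithm and $\cO(1/\sqrt T)$ for its variants. We improve the exponent for the softmax target policy on every finite Markov decision process. The vanilla updates, run without projection and followed by a comparison of two random iterates, achieve $\cO(\log^2T/T^{2/3})$. A recursive variant with the same order of memory and per-sample cost achieves $\cO(\log^2T/T)$. We prove that no algorithm can improve the latter rate, not even its logarithmic factor. If $J$ is coercive, the logarithms disappear and the state space may be arbitrary. The constants depend on the instance, but no non-degeneracy of the stationary points is assumed, nor even their existence. The analysis bounds the distance that the algorithm travels, by integrating a weight over the values of $J$.
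\end{abstract}

\section{Introduction}
In reinforcement learning (RL), data often come from a behavior policy that differs from the policy being learned. Temporal difference (TD) methods with function approximation can diverge on such data \cite{baird}. Gradient TD methods \cite{sutton} avoid this by descending the mean squared projected Bellman error (MSPBE), and Greedy-GQ \cite{maei} extends them to control. Its target policy depends on the parameter, so the MSPBE $J$ is non-convex. Performance is therefore measured by the number of samples needed to reach $\E\|\nabla J\|^2\le\epsilon$.

Wang, Zhou and Zou \cite{source} bounded this error for the vanilla algorithm by $\cO(1/\sqrt T)$ with i.i.d.\ samples and by $\cO(\log T/\sqrt T)$ with Markovian samples, for iterates confined to a ball. This is the worst-case rate of stochastic gradient descent (SGD) on smooth functions \cite{gl}. However, the MSPBE of a softmax policy is far from a worst-case smooth function. In this paper we use its structure to improve the rate of the vanilla algorithm and to determine the best rate achievable by any algorithm.

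\subsection{Main Challenges and Contributions}
The table lists the sample complexities for the softmax policy on a finite Markov decision process (MDP) with Markovian samples. Our results also hold with i.i.d.\ samples.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Sample complexity & Reference\\ \hline
Vanilla Greedy-GQ & $\cO(\epsilon^{-2}\log^2(1/\epsilon))$ & \cite{source}\\
Mini-batch and variance-reduced variants & $\cO(\epsilon^{-2})$ & \cite{xu,ma}\\
Vanilla Greedy-GQ, better of two iterates & $\cO(\epsilon^{-3/2}\log^3(1/\epsilon))$ & Theorem \ref{thm:main}\\
Recursive Greedy-GQ & $\cO(\epsilon^{-1}\log^2(1/\epsilon))$ & Theorem \ref{thm:rec}\\
Any algorithm & $\Omega(\epsilon^{-1}\log^2(1/\epsilon))$ & Theorem \ref{thm:low}\\ \hline
\end{tabular}
\end{center}

The first challenge is that the usual descent argument controls $\sum_t\|\nabla J(\theta_t)\|^2$, and this cannot give a rate better than $1/\sqrt T$. We control the sum of the \emph{unsquared} norms. For deterministic methods this is done with the Kurdyka--\L ojasiewicz (K\L) inequality, whose weight is singular at the critical values of $J$. Noisy iterates cross those values repeatedly. We construct a weight that is regular at the scale of the noise and covers all critical values at once.

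The second challenge is stability. The noise grows with $\|\theta\|$, and $J$ may have no stationary point, in which case the iterates have to grow. We show that the part of the landscape that matters at accuracy $1/T$ is reproduced in a ball of radius $\cO(\log T)$. The resulting bound on the distance travelled replaces the projection step.

The same distance bound governs the error of a recursive gradient estimator, which gives the optimal variant. Our lower bound shows that travelling a distance of order $\log T$ can be unavoidable, and that it forces the factor $\log^2T$.

\subsection{Related Work}
\textbf{Greedy-GQ and its variants.} The first finite-time analysis \cite{wz} gave a sample complexity of order $\epsilon^{-3}$, up to logarithms. The order $\epsilon^{-2}$ was reached with mini-batches \cite{xu}, with variance reduction \cite{ma}, and for the vanilla and nested-loop algorithms \cite{source}. We know of no better bound for Greedy-GQ. For policy evaluation with smooth non-linear approximation, \cite{qiu} obtains $\epsilon^{-3/2}$ in our normalization. This is also the optimal dimension-free order for general variance-reduced non-convex optimization \cite{spider,arjevani}. Our variant uses the estimator of SARAH \cite{sarah} and the normalized steps of SPIDER \cite{spider}. What is new is that one short pass suffices, which gives the order $\epsilon^{-1}$.

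\textbf{Two timescale methods.} Like \cite{source}, we let the tracking error and the gradient control each other. We use step-sizes with a constant ratio and a joint Lyapunov function, as in \cite{shen}. We treat Markovian noise with the Poisson equation \cite{bmp,karimi}. Stability without projection was recently proved in \cite{mahadevan}. That result is asymptotic and assumes a globally stable equilibrium, which Greedy-GQ need not have.

\textbf{Methods based on the K\L\ inequality.} Bounded gradient trajectories of analytic and definable functions have finite length, by work of \L ojasiewicz and Kurdyka \cite{kurdyka}. Our Lemma \ref{lem:talweg} adapts the argument that D'Acunto and Kurdyka \cite{dk} used to bound this length. The closest optimization result is that of Josz \cite{josz}, who deduces from finite length that the smallest gradient norm of deterministic gradient descent is $o(1/k)$, provided the gradient flow is bounded. For SGD, the rates in \cite{tadic,louzi} are stated in terms of a \L ojasiewicz exponent and assume bounded iterates or coercivity. Our rates for finite MDPs involve no such exponent and need neither assumption.

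\section{Preliminaries}
\subsection{Markov Decision Process}
Consider an MDP with state space $\cS$, finite action space $\cA$, rewards $|r(s,a,s')|\le r_{\max}$ and discount factor $\gamma\in[0,1]$. A fixed behavior policy generates transitions $O_t=(s_t,a_t,s_t')$, which are observed together with their rewards. Their stationary law is $\mu$. In the \emph{i.i.d.\ setting} the $O_t$ are independent with law $\mu$. In the \emph{Markovian setting} they form one trajectory, so that $s_{t+1}=s_t'$. All results below hold in both settings. Norms are Euclidean or operator norms.

\subsection{Linear Function Approximation}
Given features $\phi_{s,a}\in\R^N$, let $Q_\theta(s,a)=\theta^\top\phi_{s,a}$. A target policy $\pi_\theta$ defines $\bar V_s(\theta)=\sum_a\pi_\theta(a|s)Q_\theta(s,a)$. The \emph{softmax policy} with parameter $\sigma>0$ is $\pi_\theta(a|s)\propto e^{\sigma Q_\theta(s,a)}$. For a transition $o=(s,a,s')$ write
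\[
\phi=\phi_{s,a},\qquad \delta(\theta)=r(s,a,s')+\gamma\bar V_{s'}(\theta)-\theta^\top\phi,\qquad\hat\phi(\theta)=\nabla\bar V_{s'}(\theta).
\]
With $C=\E_\mu[\phi\phi^\top]$ and $h(\theta)=\E_\mu[\delta(\theta)\phi]$, the MSPBE is
\[
J(\theta)=h(\theta)^\top C^{-1}h(\theta).
\]
We call $J$ \emph{coercive} if $J(\theta)\to\infty$ as $\|\theta\|\to\infty$.

\subsection{Greedy-GQ Algorithm}
Greedy-GQ keeps an auxiliary vector $\omega$ that tracks $\omega^*(\theta)=C^{-1}h(\theta)$. Let the step-sizes for $\theta$ and $\omega$ be $\alpha$ and $\beta=\kappa\alpha$. In terms of $x=(\theta,\omega)$, the vanilla update is
\begin{equation}\label{eq:update}
x_{t+1}=x_t+\alpha f(x_t,O_t),\qquad
f(x,o)=\begin{pmatrix}\delta(\theta)\phi-\gamma(\omega^\top\phi)\hat\phi(\theta)\\ \kappa(\delta(\theta)-\omega^\top\phi)\phi\end{pmatrix},
\end{equation}
started from a deterministic $x_0$. Let $F(x)=\E_\mu f(x,O)$.

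The output in \cite{source} is $\theta_W$, with $W$ uniform on $\{0,\dots,T-1\}$ and independent of the data. Algorithm \ref{alg:1} draws two such indices and keeps the better one. This is the post-selection step of \cite{gl} with two candidates.

\begin{algorithm}[h]
\caption{Vanilla Greedy-GQ with the better of two iterates}\label{alg:1}
\begin{algorithmic}[1]
\STATE Draw $W_1,W_2$ independently and uniformly from $\{0,\dots,T-1\}$.
\STATE Run \eqref{eq:update} for $t=0,\dots,T-1$, and store $x_{W_1}$ and $x_{W_2}$.
\STATE Compute $\hat F_i=\frac1T\sum_{t=T}^{2T-1}f(x_{W_i},O_t)$ for $i=1,2$.
\STATE \textbf{Output} $\hat\theta=\theta_{W_i}$, where $i$ minimizes $\|\hat F_i\|$.
\end{algorithmic}
\end{algorithm}

\section{Finite-Time Error Bound for Greedy-GQ}
\subsection{Technical Assumptions}
Three assumptions are in force throughout. The first two are taken from \cite{source}.

\begin{assumption}[Features]\label{as:feat}
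$\|\phi_{s,a}\|\le1$ for all $(s,a)$, and $C\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
In the Markovian setting there are $m>0$ and $\rho\in(0,1)$ such that, from every initial state and for all $t\ge1$, the law of $s_t$ is within $m\rho^t$ of the stationary law in total variation.
\end{assumption}

\begin{assumption}[Smooth values]\label{as:val}
For every $s$, $\bar V_s(0)=0$, and $\nabla\bar V_s$ is bounded by $L$ and is $L'$-Lipschitz on $\R^N$.
\end{assumption}

\begin{lemma}\label{lem:soft}
The softmax policy satisfies Assumption \ref{as:val} with $L=1+2\log|\cA|$ and $L'=4\sigma L$.
\end{lemma}

We fix a step-size ratio $\kappa\ge4(1+L)^2/\lambda^3$.

\subsection{Finite-time Error Bound and Sample Complexity}
Let $z=\omega-\omega^*(\theta)$ be the tracking error, and put
\[
\Phi(x)=J(\theta)+\|z\|^2,\qquad\Delta=\Phi(x_0)+1 .
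\]
The landscape of $J$ enters our bounds through a single quantity, the \emph{descent length}
\begin{equation}\label{eq:ell}
\ell_T=1+\int_0^\Delta\frac{dv}{\sqrt{q(v)+1/T}},\qquad
q(v)=\inf_{\theta\in\R^N}\big\{\|\nabla J(\theta)\|^2+|J(\theta)-v|\big\}.
\end{equation}
The slope of $J$ at height $v$ is at least $\sqrt{q(v)}$. Thus $\ell_T$ measures how far a descent path can travel before its slope falls to $T^{-1/2}$. The trivial bound is $\ell_T=\cO(\sqrt T)$. For the softmax policy much more is true.

\begin{proposition}\label{prop:len}
Let the target policy be softmax.
(a) If $\cS$ is finite, then $\ell_T=\cO(\log T)$.
(b) If $J$ is coercive, then $\ell_T=\cO(1)$, for any state space.
\end{proposition}

\begin{theorem}\label{thm:main}
There is $a_0>0$ such that the following hold for each fixed $a\in(0,a_0]$.

(a) Suppose $\ell_T=o(T^{1/6})$, and let $\alpha=aT^{-2/3}$. Then Algorithm \ref{alg:1} satisfies
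\[
\E\Big[\Big(\frac1T\sum_{t=0}^{T-1}\|\nabla J(\theta_t)\|\Big)^2\Big]=\cO\Big(\frac{\ell_T^2}{T^{2/3}}\Big),
\qquad
\E\|\nabla J(\hat\theta)\|^2=\cO\Big(\frac{\ell_T^2}{T^{2/3}}\Big).
\]
Moreover, $\max_{t\le T}\|x_t\|=\cO(\ell_T)$ with probability $1-e^{-\Omega(T^{1/3})}$.

(b) Suppose $J$ is coercive, and let $\alpha=aT^{-1/2}$. Then $\E\|\nabla J(\theta_W)\|^2=\cO(1/\sqrt T)$.
\end{theorem}

Appendix \ref{app:van} proves Lemma \ref{lem:soft} and Theorem \ref{thm:main}, and Appendix \ref{app:len} proves Proposition \ref{prop:len}. Together they give the following.

\begin{corollary}\label{cor:van}
For the softmax policy on any finite MDP, Algorithm \ref{alg:1} achieves
\[
\E\|\nabla J(\hat\theta)\|^2=\cO(\log^2T/T^{2/3}),
\]
so its sample complexity is $\cO(\epsilon^{-3/2}\log^3(1/\epsilon))$. If $J$ is coercive, both bounds hold without logarithms and for any state space.
\end{corollary}

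\subsection{Discussion on Technical Challenges}
The mean field $F$ is a descent direction for $\Phi$. The usual argument applied to $\Phi$ gives an error of order $1/(\alpha T)+\alpha$. We apply it to $\psi(\Phi)$, where $\psi'=(q+\eta^2)^{-1/2}$. Above the level $\eta$, the weight $\psi'$ is at least of the order of the reciprocal gradient norm. It therefore turns squared norms into norms. The total decrease of $\psi(\Phi)$ is at most $\ell_T$.

The price is a second-order term involving $\psi''$. Since $q$ is $1$-Lipschitz, $|\psi''|\le\psi'/\eta^2$, and the drift absorbs this term once $\eta$ exceeds the noise level $R\sqrt\alpha$. Here $R$ bounds the iterates. The average gradient norm is then of order $\ell_T/(\alpha T)+R\sqrt\alpha$, so the iterates travel a distance of order $\ell_T+\alpha^{3/2}TR$. For $\alpha=aT^{-2/3}$ with small $a$, this is less than $R$ when $R$ is a large multiple of $\ell_T$. The rate and the stability thus follow from one estimate.

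\subsection{Discussion on Theoretical Results}
The gain does not come from the selection step. For the original output, Theorem \ref{thm:main}(a) gives $\E\|\nabla J(\theta_W)\|=\cO(T^{-1/3}\log T)$ in the setting of Corollary \ref{cor:van}, whereas \cite{source} gives $\cO(T^{-1/4}\sqrt{\log T})$. Selection only converts this into a bound on the second moment.

The analysis in \cite{source} allows every policy $\pi_\theta(a|s)$ whose gradient is uniformly bounded and Lipschitz. It imposes a projection onto a fixed ball, but its descent inequality uses the unprojected update. We therefore read it as a statement about runs in which the projection is inactive. Some such reading is needed, since in the example of Appendix \ref{app:low} the gradient is bounded away from zero on every ball. For these runs we improve the Markovian bound of \cite{source} over its whole policy class.

\begin{corollary}\label{cor:ball}
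Let $\cS$ be arbitrary. In place of Assumption \ref{as:val}, let $\nabla\pi_\theta(a|s)$ be bounded and Lipschitz, uniformly in $(s,a)$. Let $\mathcal E$ be the event that $\theta_0,\dots,\theta_{T-1}$ lie in a fixed ball. For $\kappa$ large enough and $a$ small enough, $\alpha=aT^{-1/2}$ gives $\E[\|\nabla J(\theta_W)\|^2\mathbf 1_{\mathcal E}]=\cO(T^{-1/2})$. For the softmax policy, $\alpha=aT^{-2/3}$ gives $\E[\|\nabla J(\hat\theta)\|^2\mathbf 1_{\mathcal E}]=\cO(T^{-2/3})$.
\end{corollary}

\section{Recursive Greedy-GQ}
\subsection{Algorithm}
Algorithm \ref{alg:2} spends half of its samples on estimating $F(x_0)$. It then follows a path of length at most $D$, and uses the other half to estimate how $F$ changes along the path. Each sample is used once, at no more than two points. Only $\cO(N)$ numbers are stored. We use the convention $0/0=0$.

\begin{algorithm}[h]
\caption{Recursive Greedy-GQ}\label{alg:2}
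\begin{algorithmic}[1]
\STATE \textbf{Input} $T$, $D$, $x_0$. Set $n=\lfloor\sqrt{T/2}\rfloor$ and $\alpha=D/n$.
\STATE $\hat F_0\leftarrow n^{-2}\sum_{t=0}^{n^2-1}f(x_0,O_t)$
\FOR{$k=0,\dots,n-1$}
\STATE $x_{k+1}\leftarrow x_k+\alpha\hat F_k/\|\hat F_k\|$
\STATE $\hat F_{k+1}\leftarrow\hat F_k+\frac1n\sum_{t=n^2+kn}^{n^2+kn+n-1}\big(f(x_{k+1},O_t)-f(x_k,O_t)\big)$
\ENDFOR
\STATE \textbf{Output} $\hat\theta=\theta_k$, where $k\in\{0,\dots,n\}$ minimizes $\|\hat F_k\|$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-time Error Bound and Sample Complexity}
\begin{theorem}\label{thm:rec}
There are constants $c,D_0,T_0$, depending only on $\lambda,L,L',r_{\max},m,\rho,\kappa$ and $\|x_0\|$, such that for $T\ge T_0$ and $D_0\ell_T\le D\le T^{1/6}$, Algorithm \ref{alg:2} satisfies
\[
\E\|\nabla J(\hat\theta)\|^2\le cD^2/T .
\]
\end{theorem}

The proof is in Appendix \ref{app:rec}. Proposition \ref{prop:len} now gives the following.

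\begin{corollary}\label{cor:rec}
For the softmax policy on any finite MDP, let $D$ be a large enough multiple of $\log T$. Then $\E\|\nabla J(\hat\theta)\|^2=\cO(\log^2T/T)$, and the sample complexity is $\cO(\epsilon^{-1}\log^2(1/\epsilon))$. If $J$ is coercive, a large enough constant $D$ gives $\cO(1/T)$ and $\cO(\epsilon^{-1})$, for any state space.
\end{corollary}

\section{Lower Bound}
Both rates in Corollary \ref{cor:rec} are optimal, even among algorithms with unlimited memory and computation.

\begin{theorem}\label{thm:low}
Let $\gamma\in(0,1]$, and let the target policy be softmax with $\sigma=1$. There are $c>0$ and a family of finite MDPs indexed by $p\in[0,1]$ with the following properties. The MDPs differ only in their transition kernels and satisfy Assumptions \ref{as:feat}--\ref{as:val} with common constants. For $\varepsilon_T=\log^2T/T$ and any estimators $\hat\theta_T$ based on $T$ samples,
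\[
\int_0^1\E_p\|\nabla J_p(\hat\theta_T)\|^2\,dp\ge c\,\varepsilon_T\quad\text{for all large }T,
\]
and there is a fixed $p$ with $\limsup_{T\to\infty}\varepsilon_T^{-1}\E_p\|\nabla J_p(\hat\theta_T)\|^2\ge c$. The same holds with $\varepsilon_T=1/T$ for a family with coercive objectives. On each family, Algorithm \ref{alg:2} attains $\cO(\varepsilon_T)$ uniformly in $p$, with inputs that do not depend on $p$.
\end{theorem}

The proof is in Appendix \ref{app:low}. The statement about a fixed $p$ rules out a faster rate even when its constant may depend on the instance.

\section{Discussion}
Our bounds describe the dependence on $T$ for a fixed problem. The constant in Proposition \ref{prop:len} is not explicit. It depends on the MDP and the features, and we do not claim that it is polynomial in $N$. The constants in \cite{source} are explicit, so that bound may be smaller for moderate $T$. For the same reason, Theorem \ref{thm:rec} does not conflict with the lower bounds of \cite{arjevani}, whose hard instances change with $\epsilon$.

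The step-size in Theorem \ref{thm:main}(a) does not depend on $\ell_T$. Algorithm \ref{alg:2} needs an upper bound on it. If none is known, $D=\log T\log\log T$ works for the softmax policy on every finite MDP, at the cost of a factor $(\log\log T)^2$. We leave open whether a different output rule can improve the exponent $2/3$ for the vanilla updates. As in earlier work, the guarantees concern stationarity and not the quality of the learned policy.

\section{Conclusion}
For the softmax policy on a finite MDP, the descent length of the MSPBE is at most logarithmic. This gives the rate $\log^2T/T^{2/3}$ for unprojected vanilla Greedy-GQ and the optimal rate $\log^2T/T$ for a recursive variant. The probabilistic arguments use Greedy-GQ only through Lemma \ref{lem:basic}, so they also apply to other recursions that satisfy its estimates.

\appendices
\section{Analysis for Vanilla Greedy-GQ}\label{app:van}
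Here and in Appendix \ref{app:rec}, $c$ denotes a positive constant that depends only on $\lambda$, $L$, $L'$, $r_{\max}$, $m$, $\rho$, $\kappa$ and $\|x_0\|$. Its value may change between occurrences. Define
\[
\Gamma(x)=\big(\|\nabla J(\theta)\|^2+\|z\|^2\big)^{1/2},\qquad\cX=\{x:\Phi(x)\le\Delta\}.
\]
The set $\cX$ may be unbounded. We use Pinelis's inequality \cite[Theorem 3.5]{pinelis}: a martingale $(Z_k)$ in a Euclidean space with $Z_0=0$ and $\|Z_k-Z_{k-1}\|\le b_k$, for deterministic $b_k$, satisfies
\begin{equation}\label{eq:pin}
\PP\Big(\max_k\|Z_k\|^2>2u\sum_kb_k^2\Big)\le2e^{-u},\qquad u>0.
\end{equation}

\subsection{Basic Estimates}
\begin{lemma}\label{lem:basic}
For all $x,x'$ and $o$:
\begin{enumerate}
\item[(i)] $\|f(x,o)\|+\Gamma(x)\le c(1+\|x\|)$.
\item[(ii)] $\langle\nabla\Phi(x),F(x)\rangle\le-\Gamma(x)^2/4$, $\|\nabla\Phi(x)\|\le c\Gamma(x)$, and $\Gamma(x)/c\le\|F(x)\|\le c\Gamma(x)$.
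\item[(iii)] If $x\in\cX$, then $\Gamma(x)\le c$ and
\begin{gather*}
\|f(x',o)-f(x,o)\|+|\Gamma(x')-\Gamma(x)|\le c\|x'-x\|,\\
|\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle|\le c\|x'-x\|^2 .
\end{gather*}
\item[(iv)] The function $q$ is $1$-Lipschitz, and $q(\Phi(x))\le\Gamma(x)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B(\theta)=\E_\mu[\hat\phi(\theta)\phi^\top]$. The Jacobian $h'=\gamma B^\top-C$ is Lipschitz and has norm at most $1+L$. Direct computation gives
\[
\nabla J=2h'^\top\omega^*,\qquad
F=\big(-\tfrac12\nabla J-\gamma Bz,\ -\kappa Cz\big),\qquad
\nabla\Phi=\big(\nabla J-2h'^\top C^{-1}z,\ 2z\big).
\]
Part (i) follows from $|\delta(\theta)|\le r_{\max}+(1+L)\|\theta\|$.

For (ii), put $L_*=(1+L)/\lambda\ge\max\{1,L\}$, so that $\kappa\lambda\ge4L_*^2$. Then
\[
\langle\nabla\Phi,F\rangle\le-\tfrac12\|\nabla J\|^2+2L_*\|\nabla J\|\|z\|+(2L_*^2-2\kappa\lambda)\|z\|^2
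\le-\tfrac14\|\nabla J\|^2-2L_*^2\|z\|^2 .
\]
The upper bounds on $\|\nabla\Phi\|$ and $\|F\|$ are read off from their formulas. The lower bound on $\|F\|$ follows from $\Gamma^2/4\le\|\nabla\Phi\|\|F\|$.

For (iii), note that $\omega^*$, $z$ and $\omega$ are Lipschitz in $x$. They are bounded on $\cX$, because $\lambda\|\omega^*\|^2\le J$. Each of $f$, $\nabla J$ and $\nabla\Phi$ is a sum of Lipschitz terms and of products $A(x)b(x)$, where $A$ is a bounded Lipschitz matrix and $b\in\{\omega^*,z,\omega\}$. For such a product,
\[
\|A(x')b(x')-A(x)b(x)\|\le\|A(x')\|\|b(x')-b(x)\|+\|A(x')-A(x)\|\|b(x)\|\le c\|x'-x\|.
\]
This requires only $x\in\cX$. It gives the first inequality, and integrating the bound for $\nabla\Phi$ along the segment from $x$ to $x'$ gives the second.

Finally, $q$ is an infimum of $1$-Lipschitz functions. Testing the infimum for $q(\Phi(x))$ at $\theta$ gives the rest of (iv).
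\end{proof}

Next we decompose the noise. Let $\cF_t=\sigma(O_0,\dots,O_{t-1})$ and
\[
p_t(x)=\sum_{k\ge t}\int f(x,o)\,\big(\PP(O_k\in do\mid\cF_t)-\mu(do)\big).
\]
Define $\xi_{t+1}(x)$ by
\begin{equation}\label{eq:poisson}
f(x,O_t)-F(x)=\xi_{t+1}(x)+p_t(x)-p_{t+1}(x).
\end{equation}
By the tower property, $\E[\xi_{t+1}(x)\mid\cF_t]=0$ for $\cF_t$-measurable $x$. By Assumption \ref{as:mix}, $p_t(x)$ integrates $f(x,\cdot)$ against a signed measure of total variation norm at most $2+2m/(1-\rho)$. In the i.i.d.\ setting $p_t=0$. Hence $F$, $p_t$ and $\xi_{t+1}$ all satisfy the bounds stated for $f$ in Lemma \ref{lem:basic}(i) and (iii).

\subsection{Weighted Descent}
Consider the corrected iterates $y_t=x_t+\alpha p_t(x_t)$, which are $\cF_t$-measurable. For $R\ge1$ define the stopping time
\[
\nu=T\wedge\min\{t:\|x_t\|>R\text{ or }y_t\notin\cX\}.
\]
Write $\Phi_t=\Phi(y_t)$, $\Gamma_t=\Gamma(y_t)$ and $\xi_{t+1}=\xi_{t+1}(x_t)$. By \eqref{eq:poisson},
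\begin{equation}\label{eq:y}
y_{t+1}=y_t+\alpha\big(F(y_t)+\xi_{t+1}+e_{t+1}\big),
\end{equation}
where $e_{t+1}=F(x_t)-F(y_t)+p_{t+1}(x_{t+1})-p_{t+1}(x_t)$. Let $\alpha\le1$ and $t<\nu$. Both $x_t$ and $x_{t+1}$ lie within $c\alpha R$ of the point $y_t\in\cX$. Lemma \ref{lem:basic} therefore gives
\begin{equation}\label{eq:sizes}
\Gamma_t\le c,\qquad\|\xi_{t+1}\|\le cR,\qquad
\|e_{t+1}\|+\|y_{t+1}-y_t\|+|\Gamma(x_t)-\Gamma_t|\le c\alpha R .
\end{equation}

\begin{lemma}\label{lem:weight}
There is a constant $K\ge1$ with the following property. Suppose $\eta:=R\sqrt{K\alpha}\le1$. Let $w:[0,\infty)\to(0,1/\eta]$ be such that $\log w$ is $\eta^{-2}$-Lipschitz. Put $\psi(v)=\int_0^vw$ and $w_t=w(\Phi_t)$. Then for each $u>0$, with probability at least $1-e^{-u}$,
\[
\psi(\Phi_\nu)+\frac\alpha{16}\sum_{t<\nu}w_t\Gamma_t^2\le\psi(\Phi_0)+\eta(\alpha T+u).
\]
\end{lemma}

\begin{proof}
The constants $c$ in this proof do not depend on $K$. Note that $\alpha R\le1$. Fix $t<\nu$ and let $d=\Phi_{t+1}-\Phi_t$. Lemma \ref{lem:basic}, \eqref{eq:y} and \eqref{eq:sizes} give
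\[
d\le-\frac\alpha4\Gamma_t^2+\alpha\langle\nabla\Phi(y_t),\xi_{t+1}\rangle+c\alpha^2R^2,
\qquad|d|\le c(\alpha R\Gamma_t+\alpha^2R^2).
\]
In particular $|d|\le c\alpha R\le\eta^2$ if $K$ is large. For $v$ between $\Phi_t$ and $\Phi_{t+1}$ we then have
\[
|w(v)-w_t|\le w_t\big(e^{|v-\Phi_t|/\eta^2}-1\big)\le2w_t|v-\Phi_t|/\eta^2 .
\]
Hence $\psi(\Phi_{t+1})-\psi(\Phi_t)\le w_t(d+d^2/\eta^2)$. Moreover,
\[
d^2/\eta^2\le(c/K)(\alpha\Gamma_t^2+\alpha^3R^2),\qquad w_t\alpha^2R^2\le\alpha\eta/K .
\]
For large $K$ it follows that
\begin{equation}\label{eq:step}
\psi(\Phi_{t+1})-\psi(\Phi_t)\le-\frac\alpha8w_t\Gamma_t^2+M_{t+1}+\alpha\eta,
\qquad M_{t+1}=\alpha w_t\langle\nabla\Phi(y_t),\xi_{t+1}\rangle .
\end{equation}
The variable $M_{t+1}$ has conditional mean zero, and $|M_{t+1}|\le c\alpha Rw_t\Gamma_t$. By Hoeffding's lemma and $w_t\le1/\eta$,
\[
\log\E[e^{M_{t+1}/\eta}\mid\cF_t]\le\frac{c\alpha w_t^2\Gamma_t^2}K\le\frac{\alpha w_t\Gamma_t^2}{16\eta}
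\]
for large $K$. Thus $\exp\big(\eta^{-1}\sum_{t<\nu}(M_{t+1}-\frac\alpha{16}w_t\Gamma_t^2)\big)$ has expectation at most one. By Markov's inequality, the sum in the exponent is at most $\eta u$ with probability at least $1-e^{-u}$. Summing \eqref{eq:step} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Lemma \ref{lem:basic}(i) gives $1+\|x_{t+1}\|\le(1+c\alpha)(1+\|x_t\|)$. So there is a constant $b\ge1$ such that, on every sample path,
\begin{equation}\label{eq:crude}
\max_{t\le T}\big((1+\|x_t\|)^2+\Gamma(x_t)^2\big)\le ce^{b\alpha T}.
\end{equation}
Set $u=2b\alpha T$. Throughout, $T$ is large. In particular $\alpha T\ge1$, and $\Phi_0\le\Delta-1/2$ because $\|y_0-x_0\|\le c\alpha$. Whenever $\eta\le1$, Lemma \ref{lem:weight} with $w\equiv1/\eta$ shows that, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:E1}
\Phi_\nu+\frac\alpha{16}\sum_{t<\nu}\Gamma_t^2\le\Delta-\frac12+3b\alpha T\eta^2 .
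\end{equation}

\emph{Part (a): stability.} Let $R=R_0\ell_T$, where the constant $R_0\ge1+\|x_0\|$ is chosen below. Then
\[
\alpha T\eta=\sqrt K a^{3/2}R,\qquad\alpha T\eta^2=Ka^2R^2T^{-1/3}\to0,\qquad1/T\le\eta^2\le1 .
\]
Apply Lemma \ref{lem:weight} again, with $w=(q+\eta^2)^{-1/2}$. By Lemma \ref{lem:basic}(iv), this weight is admissible and
\[
w_t\Gamma_t^2\ge\Gamma_t^2/(\Gamma_t+\eta)\ge\Gamma_t-\eta .
\]
Also $\psi(\Phi_0)\le\ell_T$. Hence, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:E2}
\alpha\sum_{t<\nu}\Gamma_t\le16\ell_T+c\alpha T\eta .
\end{equation}
By \eqref{eq:pin} and \eqref{eq:sizes}, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:E3}
\Big\|\alpha\sum_{t<\nu}\xi_{t+1}\Big\|\le c\alpha R\sqrt{Tu}\le c\alpha T\eta .
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:E1}--\eqref{eq:E3} all hold, so that $\PP(\mathcal G^c)\le4e^{-2b\alpha T}$.

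On $\mathcal G$, \eqref{eq:E1} gives $y_\nu\in\cX$. Since $\nu\ge1$ and $\|x_{\nu-1}\|\le R$, we have $\|x_\nu\|\le cR$ and so $\|x_\nu-y_\nu\|\le c\alpha R$. Sum \eqref{eq:y}, and use $\|F(y_t)\|\le c\Gamma_t$, \eqref{eq:sizes}, \eqref{eq:E2}, \eqref{eq:E3} and $\alpha R\le\eta$. This yields
\[
\|x_\nu\|\le c_1(\ell_T+\alpha T\eta)=c_1\big(R_0^{-1}+\sqrt Ka^{3/2}\big)R,
\]
where $c_1$ depends on neither $a$ nor $R_0$. Choose $R_0\ge2c_1$, and choose $a_0$ with $c_1\sqrt Ka_0^{3/2}\le1/2$. Then $\|x_\nu\|\le R$. Neither stopping condition holds at time $\nu$, so $\nu=T$ on $\mathcal G$. This proves the bound on the iterates.

\emph{Part (a): rate.} Let $\bar\Gamma=\frac1T\sum_{t<T}\Gamma(x_t)$. On $\mathcal G$, \eqref{eq:sizes} and \eqref{eq:E2} give
\[
\bar\Gamma\le16\ell_T/(\alpha T)+c\eta=\cO(\ell_TT^{-1/3}).
\]
By \eqref{eq:crude}, the event $\mathcal G^c$ contributes at most $ce^{-b\alpha T}$ to each of the following expectations. Therefore
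\begin{equation}\label{eq:moments}
\E\bar\Gamma^2=\cO(\ell_T^2T^{-2/3}),\qquad\E\max_{t\le T}(1+\|x_t\|)^2=\cO(\ell_T^2).
\end{equation}
The first bound of the theorem follows, since $\|\nabla J\|\le\Gamma$.

\emph{Part (a): selection.} Let $E_i=\|\hat F_i-F(x_{W_i})\|$. Condition on $\cF_T,W_1,W_2$, and sum \eqref{eq:poisson} at the point $x_{W_i}$ over $T\le t<2T$. The $p_t$ terms telescope and the $\xi_{t+1}$ terms are orthogonal. So the conditional mean of $E_i^2$ is at most $c(1+\|x_{W_i}\|)^2/T$, and $\E E_i^2=\cO(\ell_T^2/T)$ by \eqref{eq:moments}. Lemma \ref{lem:basic}(ii) and the selection rule give
\[
\|\nabla J(\hat\theta)\|\le c\big(\min_i\Gamma(x_{W_i})+E_1+E_2\big).
\]
The indices $W_1,W_2$ are independent of each other and of the trajectory, so
\[
\E\min_i\Gamma(x_{W_i})^2\le\E[\Gamma(x_{W_1})\Gamma(x_{W_2})]=\E\bar\Gamma^2 .
\]
This proves (a).

\emph{Part (b).} Now $\cX$ is bounded. Take $R=1+\sup_{x\in\cX}\|x\|$, and decrease $a_0$ so that $3b\alpha T\eta^2=3bKa^2R^2\le1/2$. On the event \eqref{eq:E1} we have $y_\nu\in\cX$ and $\|x_\nu\|\le\|y_\nu\|+c\alpha R\le R$. So $\nu=T$, and $\frac1T\sum_{t<T}\Gamma_t^2\le16\Delta/(\alpha T)$. Pass from $\Gamma_t$ to $\Gamma(x_t)$ by \eqref{eq:sizes}, and use \eqref{eq:crude} on the complementary event. \qed

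\subsection{Proofs of Lemma \ref{lem:soft} and Corollary \ref{cor:ball}}
\begin{proof}[Proof of Lemma \ref{lem:soft}]
Fix $s$. Let $\E_\pi$ average over $a\sim\pi_\theta(\cdot|s)$, and write $Q=Q_\theta(s,a)$ and $\tilde\phi=\phi-\E_\pi\phi$. Differentiation gives
\[
\nabla\bar V_s=\E_\pi\phi+\sigma\E_\pi[(Q-\bar V_s)\phi],\qquad
\nabla^2\bar V_s=2\sigma\E_\pi[\tilde\phi\tilde\phi^\top]+\sigma^2\E_\pi[(Q-\bar V_s)\tilde\phi\tilde\phi^\top].
\]
Let $Q_{\max}=\max_aQ_\theta(s,a)$. Since $\sigma(Q_{\max}-Q)\le-\log\pi_\theta(a|s)$ and the entropy is at most $\log|\cA|$,
\[
\sigma\E_\pi|Q-\bar V_s|=2\sigma\E_\pi(Q-\bar V_s)_+\le2\sigma(Q_{\max}-\bar V_s)\le2\log|\cA| .
\]
Both bounds follow, using $\|\tilde\phi\|\le2$ and $\|\E_\pi[\tilde\phi\tilde\phi^\top]\|\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Let $\chi$ be a compactly supported semialgebraic $C^2$ function that equals one on a neighborhood of the ball. Replace each $\bar V_s$ by $\chi\bar V_s$. The new functions satisfy Assumption \ref{as:val}, which is all that the proof of Theorem \ref{thm:main} uses about them. The new residual is
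\[
\E_\mu[r\phi]-C\theta+\gamma\chi(\theta)\E_\mu[\bar V_{s'}(\theta)\phi],
\]
so the new objective is coercive. For the softmax policy it is also definable, and the proof of Proposition \ref{prop:len}(b) below gives $\ell_T=\cO(1)$. On $\mathcal E$, the original and the modified runs have the same iterates, gradients and outputs. Now apply Theorem \ref{thm:main} to the modified run.
\end{proof}

\section{Analysis of the Descent Length}\label{app:len}
In this appendix, constants may depend on the whole instance. \emph{Definable} means first-order definable over the real field with the exponential function and the restrictions of analytic functions to compact boxes. This structure is o-minimal \cite{dmm}. We use two standard consequences \cite[Section 4]{dm}.
\begin{itemize}
\item \emph{Definable choice.} A definable family of nonempty sets has a definable selection.
\item \emph{Uniform monotonicity.} For a definable real function $g(R,v)$, $v\in[0,\Delta]$, there is $n$ such that, for every $R$, removing at most $n$ points splits $[0,\Delta]$ into intervals on which $g(R,\cdot)$ is $C^1$ and monotone.
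\end{itemize}
Let $q_R$ be defined as $q$ in \eqref{eq:ell}, with the infimum restricted to $\|\theta\|\le R$.

\begin{lemma}\label{lem:talweg}
If $J$ is definable, then $\int_0^\Delta q_R(v)^{-1/2}dv\le cR$ for all $R\ge1$. If $J$ is definable on a neighborhood of one closed ball $\{\|\theta\|\le R\}$, the integral is finite for that $R$.
\end{lemma}

\begin{proof}
Choose a minimizer $\vartheta$ for $q_R(v)$, definably in $(R,v)$. Define the real number $\tau$ by
\[
v=J(\vartheta)+\tau|\tau|,\qquad\text{so that}\qquad q_R(v)=\|\nabla J(\vartheta)\|^2+\tau^2 .
\]
Comparison with $\theta=0$ shows that $|\tau|\le c$. Differentiating in $v$, away from finitely many points, gives
\[
1=\langle\nabla J(\vartheta),\partial_v\vartheta\rangle+2|\tau|\partial_v\tau
\le\sqrt{q_R(v)}\Big(\sum_{i=1}^N|\partial_v\vartheta_i|+2|\partial_v\tau|\Big).
\]
By uniform monotonicity, $\int_0^\Delta|\partial_v\vartheta_i|\,dv\le2(n+1)R$ and $\int_0^\Delta|\partial_v\tau|\,dv\le2(n+1)c$, with $n$ independent of $R$. Divide by $\sqrt{q_R}$ and integrate. The second claim is the same argument with $R$ fixed.
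\end{proof}

Put $\Delta'=2\Delta+J(0)+\|\nabla J(0)\|^2$. For $v\in[0,\Delta]$, comparison with $\theta=0$ shows that the infimum defining $q(v)$ can be restricted to $\{J\le\Delta'\}$. The next lemma replaces any point of this set by an almost equivalent point of moderate norm.

\begin{lemma}\label{lem:compress}
Let $\cS$ be finite and the policy be softmax. If $J(\theta)\le\Delta'$ and $M\ge\max\{1,1/\sigma\}$, there is $\tilde\theta$ with $\|\tilde\theta\|\le cM$ and
\[
\|h(\tilde\theta)-h(\theta)\|+\|h'(\tilde\theta)-h'(\theta)\|\le cMe^{-\sigma M}.
\]
The constant does not depend on $\theta$ or $M$.
\end{lemma}

\begin{proof}
For each $s$, fix an action $a(s)$ that maximizes $Q_\theta(s,\cdot)$. Define the linear gap functions $d_{s,a}(\vartheta)=\vartheta^\top(\phi_{s,a(s)}-\phi_{s,a})$, and let $d_s=(d_{s,a})_a$. For every $\vartheta\in\R^N$,
\begin{equation}\label{eq:gaps}
h(\vartheta)=\E_\mu[r\phi]+A\vartheta-\gamma\E_\mu\big[U(d_{s'}(\vartheta))\phi\big],
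\qquad U(d)=\frac{\sum_ad_ae^{-\sigma d_a}}{\sum_ae^{-\sigma d_a}},
\end{equation}
where $A=\E_\mu[\phi(\gamma\phi_{s',a(s')}-\phi)^\top]$. Each vector $d_s(\theta)$ is nonnegative and has a zero coordinate, so $0\le U(d_s(\theta))\le|\cA|/\sigma$. Also $\|h(\theta)\|^2\le J(\theta)\le\Delta'$. Hence $\|A\theta\|\le c$.

Consider the following linear system in $\vartheta$:
\[
A\vartheta=A\theta;\qquad d_{s,a}(\vartheta)=d_{s,a}(\theta)\ \text{ if }d_{s,a}(\theta)\le M;\qquad d_{s,a}(\vartheta)\ge M\ \text{ otherwise}.
\]
It is solved by $\theta$, and its right-hand side has norm at most $cM$. By Hoffman's bound \cite{hoffman}, a feasible system of linear equations and inequalities has a solution whose norm is at most $H$ times that of the right-hand side, where $H$ depends only on the coefficient matrix. Only finitely many matrices arise as $\theta$ and $M$ vary. So there is a solution $\tilde\theta$ with $\|\tilde\theta\|\le cM$.

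In the variables $X_a=e^{-\sigma d_a}$ and $Y_a=d_ae^{-\sigma d_a}$,
\[
U=\frac{\sum_aY_a}{\sum_aX_a},\qquad\frac{\partial U}{\partial d_a}=\frac{X_a-\sigma Y_a+\sigma X_aU}{\sum_{a'}X_{a'}} .
\]
These expressions are Lipschitz on the compact convex set where $0\le X_a\le1$, $0\le Y_a\le1/\sigma$ and $\sum_aX_a\ge1$. The variables at $\theta$ and at $\tilde\theta$ lie in this set. Each gap either agrees at the two points or is at least $M$ at both, so each variable changes by at most $Me^{-\sigma M}$. The claim now follows from \eqref{eq:gaps} and its derivative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:len}]
(a) The function $J$ is built from finitely many exponentials and field operations, so it is definable. Apply Lemma \ref{lem:compress} with $M=(2/\sigma)\log T$. Since $h$ and $h'$ are bounded on $\{J\le\Delta'\}$, replacing $\theta$ by $\tilde\theta$ changes $J$ and $\|\nabla J\|^2$ by $\cO(T^{-2}\log T)$, uniformly in $\theta$. Thus $q_R\le q+1/T$ on $[0,\Delta]$ for large $T$, with $R=\cO(\log T)$. Lemma \ref{lem:talweg} gives $\ell_T=\cO(\log T)$.

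(b) For complex $\theta$ with $\|\operatorname{Im}\theta\|<1/\sigma$ we have $\operatorname{Re}e^{\sigma\theta^\top\phi}\ge\cos(1)|e^{\sigma\theta^\top\phi}|$. So $\bar V_s$ is holomorphic there, with $|\bar V_s(\theta)|\le\|\theta\|/\cos(1)$ for all $s$. Hence $\E_\mu[\bar V_{s'}(\theta)\phi]$ is analytic, and $J$ is definable on every ball. By coercivity $\{J\le\Delta'\}$ is bounded, so $q=q_R$ on $[0,\Delta]$ for one fixed $R$. Lemma \ref{lem:talweg} gives $\ell_T=\cO(1)$.
\end{proof}

\section{Analysis for Recursive Greedy-GQ}\label{app:rec}
We prove Theorem \ref{thm:rec}. The constant $D_0$ will be at least one, so $D\ge1$ and $\alpha\ge1/n\ge T^{-1/2}$. In this appendix, write $\Phi_k=\Phi(x_k)$, $\Gamma_k=\Gamma(x_k)$, and
\[
\nu=n\wedge\min\{k:x_k\notin\cX\},\qquad E=\max_{k\le\nu}\|\hat F_k-F(x_k)\| .
\]

\emph{Estimation error.} Apply \eqref{eq:poisson} to each sample. The initial batch contributes to $\hat F_k-F(x_k)$ a sum of $n^2$ martingale differences of norm at most $c/n^2$, and a telescoped remainder of norm at most $c/n^2$. For $k<\nu$, the batch of iteration $k$ adds the differences
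\[
\tfrac1n\big(\xi_{t+1}(x_{k+1})-\xi_{t+1}(x_k)\big)
\]
and two boundary terms of the form $\pm\frac1n(p_t(x_{k+1})-p_t(x_k))$. Since $x_k\in\cX$, each of these has norm at most $c\alpha/n$. The points $x_k,x_{k+1}$ and the event $\{k<\nu\}$ are determined before the batch begins. So the differences, multiplied by $\mathbf 1_{\{k<\nu\}}$, are martingale differences.

The squared bounds on all the differences sum to at most $c\alpha^2$, and the remainders sum to at most $c\alpha$. By \eqref{eq:pin},
\begin{equation}\label{eq:tail}
\PP\big(E>c\alpha(1+\sqrt u)\big)\le2e^{-u}\quad\text{for all }u>0,\qquad\text{and so}\qquad\E E^2\le c\alpha^2 .
\end{equation}

\emph{Descent.} Let $k<\nu$. If $F(x_k)\ne0$, then
\[
\Big\|\frac{\hat F_k}{\|\hat F_k\|}-\frac{F(x_k)}{\|F(x_k)\|}\Big\|\le\frac{2E}{\|F(x_k)\|}.
\]
Lemma \ref{lem:basic}(ii) then gives $\langle\nabla\Phi(x_k),\hat F_k/\|\hat F_k\|\rangle\le-\Gamma_k/c+cE$. This also holds if $F(x_k)=0$, since then $\Gamma_k=0$ and $\nabla\Phi(x_k)=0$. By Lemma \ref{lem:basic}(iii), there are constants $0<c_2\le1\le c_3$ such that
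\begin{equation}\label{eq:desc}
\Phi_{k+1}\le\Phi_k-2c_2\alpha\Gamma_k+c_3\alpha(E+\alpha),\qquad k<\nu .
\end{equation}
Let $\mathcal G=\{c_3D(E+\alpha)\le1\}$. On $\mathcal G$, summing \eqref{eq:desc} gives $\Phi_\nu\le\Phi_0+1=\Delta$, so $\nu=n$. Since $D\alpha\le cT^{-1/6}$, \eqref{eq:tail} gives $\PP(\mathcal G^c)\le2e^{-T^{1/3}/c}$ for $T\ge T_0$.

\emph{The path meets a point with small gradient.} Set $D_0=2/c_2$. We claim that, on $\mathcal G$,
\begin{equation}\label{eq:good}
\min_{k<n}\Gamma_k\le(c_3/c_2)(E+\alpha).
\end{equation}
Suppose not. Then $\Gamma_k>\alpha$ and $\Phi_{k+1}\le\Phi_k-c_2\alpha\Gamma_k$ for all $k<n$. The intervals $(\Phi_k-c_2\alpha\Gamma_k,\Phi_k)$ are therefore disjoint subsets of $[0,\Delta]$. By Lemma \ref{lem:basic}(iv), on the $k$th interval,
\[
q+1/T\le\Gamma_k^2+c_2\alpha\Gamma_k+\alpha^2\le3\Gamma_k^2 .
\]
So each interval contributes at least $c_2\alpha/\sqrt3$ to the integral in \eqref{eq:ell}. Hence $\ell_T\ge c_2D/\sqrt3$, which contradicts $D\ge D_0\ell_T$.

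\emph{Conclusion.} On $\mathcal G$, \eqref{eq:good} and Lemma \ref{lem:basic}(ii) give $\min_k\|\hat F_k\|\le c(E+\alpha)$, and then $\|\nabla J(\hat\theta)\|\le c(E+\alpha)$. On every sample path $\|x_k-x_0\|\le D$, so $\|\nabla J(\hat\theta)\|\le cD$. Therefore
\[
\E\|\nabla J(\hat\theta)\|^2\le c\alpha^2+cD^2\PP(\mathcal G^c)\le cD^2/T .
\]
This proves Theorem \ref{thm:rec}. \qed

\section{Analysis for the Lower Bound}\label{app:low}
We construct an objective for which a small gradient forces one coordinate $x$ to be large, and another coordinate to be close to $px$. A nearly stationary point then gives a very accurate estimate of $p$. Notation in this appendix is local. In particular, $x$ and $y$ are scalars.

\subsection{The Objective}
Let $u(t)=t/(1+e^t)$ and $M=8e^{32}$. For $N=4$, $\theta=(x,y,v,v')$ and $p\in[0,1]$, define
\begin{equation}\label{eq:hard}
H_p(\theta)=\big(Mu(x/M),\ u(y),\ x-y-15M,\ v-px\big),\qquad I_p=\tfrac12\|H_p\|^2 .
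\end{equation}
The coordinate $v'$ only makes the numbers of parameters and residuals equal.

\begin{lemma}\label{lem:hard}
If $0<\zeta\le1/10$ and $\|\nabla I_p(\theta)\|\le\zeta$, then $x\ge\log(1/\zeta)$ and $|v/x-p|\le\zeta/\log(1/\zeta)$.
\end{lemma}

\begin{proof}
We have $u'(t)=(1+e^t)^{-1}-te^t(1+e^t)^{-2}$. For $t\le0$, $t\le u\le t/2$ and $1/2\le u'\le2$. For $t\ge0$, $0\le u\le1$ and $-1\le u'\le1/2$. For $t\ge2$, $u\ge e^{-t}$ and $u'\le-e^{-t}/8$. Thus $g=uu'$ satisfies
\[
2t\le g(t)\le t/4\ \ (t\le0),\qquad-1\le g(t)\le\tfrac12\ \ (t\ge0),\qquad g(t)\le-e^{-2t}/8\ \ (t\ge2).
\]
Bounding $\partial_vI_p$, $\partial_yI_p$ and $(\partial_x+\partial_y+p\,\partial_v)I_p$ gives
\[
|v-px|\le\zeta,\qquad|x-15M-y-g(y)|\le\zeta,\qquad|\Sigma|\le3\zeta<\tfrac12,
\]
where $\Sigma=Mg(x/M)+g(y)$.

Suppose $x\le2M$. Then $y+g(y)\le-12M$, so $y<0$ and $3y\le-12M$. Hence $g(y)\le-M$ and $\Sigma\le-M/2$, which is impossible. So $x>2M$.

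Suppose $g(y)>0$. Then $0<y<2$ and $x\le16M$. Hence $\Sigma\le-Me^{-32}/8+1/2=-1/2$, which is also impossible.

So $g(y)\le0$, and therefore $Me^{-2x/M}/8\le3\zeta$. This gives $x\ge\frac M2\log\frac M{24\zeta}\ge\log(1/\zeta)$. Dividing $|v-px|\le\zeta$ by $x$ finishes the proof.
\end{proof}

\subsection{The MDP}
Let $e_i$ be the standard basis vectors and $\mathcal K=\{0,\pm e_1,\dots,\pm e_N,e_1/M\}$. Since $t=u(t)-u(-t)$, we can write
\[
H_{p,i}(\theta)+e_i^\top\theta=b_i+\sum_{k\in\mathcal K}c_{ik}(p)\,u(k^\top\theta),
\]
with $b_i$ constant and $c_{ik}$ affine in $p$. Since $u(0)=0$, we may choose $c_{i0}$ so that $\sum_kc_{ik}=0$. Fix $\iota\in(0,1]$ such that $\iota|c_{ik}(p)|/\gamma\le1/(2|\mathcal K|)$ for all $i,k,p$.

The states are the pairs $(i,\pm)$, $1\le i\le N$, and the elements of $\mathcal K$. The actions are $0$ and $1$, and the behavior policy plays $0$. Transitions and rewards do not depend on the action.
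\begin{itemize}
\item At $(i,\pm)$, both actions have feature $\pm\iota e_i$, and the reward is $\pm\iota b_i$. The next state is $k\in\mathcal K$ with probability $1/|\mathcal K|\mp\iota c_{ik}(p)/\gamma$.
\item At $k\in\mathcal K$, the features are $\phi_{k,0}=0$ and $\phi_{k,1}=-k$, and the reward is zero. The next state is $0\in\mathcal K$ with probability $1/2$, and is otherwise uniform over the pairs $(i,\pm)$.
\end{itemize}
From any state, the chain is at $0$ after two steps with probability at least $1/4$. So Assumption \ref{as:mix} holds uniformly in $p$. Each pair $(i,\pm)$ has stationary probability $1/(6N)$, and $\bar V_k(\theta)=-u(k^\top\theta)$. With $\lambda=\iota^2/(3N)$, it follows that $C=\lambda I$ and
\[
h_i(\theta)=\frac{\iota}{6N}\Big(2\iota b_i+2\iota\sum_kc_{ik}(p)u(k^\top\theta)-2\iota e_i^\top\theta\Big)=\lambda H_{p,i}(\theta).
\]
Thus $J_p=2\lambda I_p$. By Lemma \ref{lem:hard}, this MSPBE has no stationary point.

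\subsection{Proof of Theorem \ref{thm:low}}
We use Le Cam's two-point method. In the Markovian setting, start the chain at $0$. In either setting, the conditional law of a sample given the past has a support that does not depend on $p$. On this support its probabilities are affine in $p$ and bounded away from zero. By the chain rule and the $\chi^2$ bound, the Kullback--Leibler divergence between the laws of $T$ samples under $p$ and $p'$ is $\cO(T(p-p')^2)$.

By Pinsker's inequality, there is $c_0>0$ such that, with $\delta=c_0/\sqrt T$, the laws under $p$ and $p+3\delta$ are within $1/2$ in total variation. For any estimator $\hat p$, the probabilities of an error larger than $\delta$ at these two parameters then sum to at least $1/2$. Integrating over $p\in[0,1-3\delta]$ gives
\begin{equation}\label{eq:lecam}
\int_0^1\PP_p(|\hat p-p|>\delta)\,dp\ge\frac{1-3\delta}4\ge\frac15\qquad\text{for large }T .
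\end{equation}

Let $\hat p$ be the ratio $v/x$ of the coordinates of $\hat\theta_T$, and let $\hat p=0$ if $x=0$. Put $\zeta_T=c_0\log T/(4\sqrt T)$. For large $T$ we have $\zeta_T/\log(1/\zeta_T)\le\delta$. Lemma \ref{lem:hard} and \eqref{eq:lecam} therefore imply
\[
\int_0^1\PP_p\big(\|\nabla J_p(\hat\theta_T)\|>2\lambda\zeta_T\big)\,dp\ge\frac15 .
\]
This gives the integrated bound. By the reverse Fatou lemma, there is a fixed $p$ at which the integrand has upper limit at least $1/5$. This gives the second bound.

For the coercive family, take $N=2$ and replace \eqref{eq:hard} by $H_p(x,v)=(x-1,\,v-px)$. The MDP is constructed in the same way. Now $\|\nabla I_p\|\le\zeta$ implies $|v-px|\le\zeta$ and $|x-1|\le2\zeta$, so $|v-p|\le3\zeta$. Repeat the argument with $\hat p=v$ and $\zeta_T=\delta/3$.

It remains to check that the upper bound is uniform. In both families, $J_p$ is $J_0$ composed with the shear $v\mapsto v-px$, whose inverse has norm at most two. So the function $q$ of \eqref{eq:ell} at parameter $p$ is at least a quarter of the one at parameter $0$. If the algorithm starts at the origin, $\Delta$ does not depend on $p$. Hence $\ell_T$ at parameter $p$ is at most twice its value at parameter $0$. The constants of Theorem \ref{thm:rec} are common to the family, so that theorem and Proposition \ref{prop:len} give $\cO(\varepsilon_T)$ uniformly in $p$. \qed

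\end{document}
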